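# The He–Simpson bound for contamination bias: a proof without densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Simpson (1993) bounded the contamination bias of an arbitrary functional, maximized over a ball of parameters, from below by half the variation gauge of a dominated model. We prove their inequality, for any family of distributions indexed by a metric space, directly from the definitions of a measure and of the variation distance. The proof consists of three substitutions in the classical formula for the least common majorant of two measures, together with a check of additivity. It uses no integration, and so needs neither the Radon–Nikodym theorem nor Scheffé's identity. It also avoids the Hahn decomposition. The same formula shows that the constant 1/2 cannot be increased.

## 1. Introduction

Huber (1964) showed that, in a symmetric unimodal location model, no equivariant functional has smaller maximum bias than the median. His argument exhibits one distribution that is a contamination of two members of the model. Whatever value a functional takes there, it is far from one of the two parameters.

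He and Simpson (1993) extended this to general models. Their main result, Theorem 2.1 of that paper, is the inequality

$$
\sup_{\eta:\ \rho(\theta,\eta)\le b_v(\varepsilon/(1-\varepsilon);F_\theta)} b_T(\varepsilon;F_\eta)\ \ge\ \frac12\, b_v\!\left(\frac{\varepsilon}{1-\varepsilon};F_\theta\right) \tag{1.1}
$$

for a dominated family $\{F_\theta\}$ and any functional $T$. Here $b_T$ is the contamination bias and $b_v$ is the variation gauge of Donoho and Liu (1988). Both are defined in Section 2. Riedel (1991) independently obtained the bound for group models. The same two-point method gives the minimax lower bounds of Chen, Gao and Ren [(2018), Section 5] and Diakonikolas et al. [(2018), Appendix A].

The proof of He and Simpson first passes to densities and solves for an auxiliary contamination level $\delta(\eta)$. It builds two contaminating densities from the positive and negative parts of $f_\eta-f_\theta$ and checks their masses by Scheffé's identity. It then matches the two mixtures and returns from $\delta(\eta)$ to $\varepsilon$. The simplest version known to us is folklore, and in the location model it amounts to Huber's construction [see Huber (1981), Chapter 4]: one normalizes $\max(f_\theta,f_\eta)$. This version still needs the Radon–Nikodym theorem to produce the densities, and Scheffé's identity to convert an integral back into a variation distance.

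In this note we remove the passage to densities and back. Contamination and variation distance are both defined by probabilities of events, and the proof can stay with events throughout. For distributions $P$ and $Q$ on a space $\mathcal X$, put

$$
M(B):=\sup_A\,\{P(B\cap A)+Q(B\setminus A)\}. \tag{1.2}
$$

Taking $A=\mathcal X$ gives $M\ge P$, taking $A=\varnothing$ gives $M\ge Q$, and taking $B=\mathcal X$ gives one plus the variation distance, by its definition. Once $M$ is seen to be additive, the triangle inequality yields (1.1).

Formula (1.2) is the classical expression for the lattice supremum of two measures; see Aliprantis and Border [(2006), Chapter 10]. We prove everything that we use about it. Neither the formula nor Huber's two-point idea is new here. What we offer is a proof of (1.1) that invokes no theorem of measure theory. It has fewer steps than the original. Compared with the folklore version, it has about the same length on the page, and the gain is that it does without the two theorems on which that version rests.

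Section 2 states the results, including, for completeness, the second bound of He and Simpson, which concerns locally linear functionals. Section 3 gives an example and Section 4 contains some remarks. The proofs are in Section 5.

## 2. Bounds on the bias

Distributions are probability measures on a measurable space $(\mathcal X,\mathcal A)$, and the letters $A$ and $B$ denote members of $\mathcal A$. Inequalities between measures are meant to hold on every such set. The variation distance is

$$
d_v(P,Q):=\sup_A|P(A)-Q(A)|=\sup_A\{P(A)-Q(A)\},
$$

where the two expressions agree by complementation.

Fix $\varepsilon\in[0,1]$ and write $c:=\varepsilon/(1-\varepsilon)$, with $c=\infty$ if $\varepsilon=1$. The contamination neighborhood of $P$ is

$$
N_\varepsilon(P):=\{G:\ G\text{ is a distribution and }G\ge(1-\varepsilon)P\}.
$$

This is the set $\{G: d_c(P,G)\le\varepsilon\}$ of He and Simpson. It consists of the mixtures $(1-\varepsilon)P+\varepsilon R$ with $R$ a distribution, because $G-(1-\varepsilon)P$ has total mass $\varepsilon$.

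Let $\{F_\theta\}$ be a family of distributions indexed by a metric space $(\Theta,\rho)$. A functional $T$ is any map from distributions to $\Theta$. Its bias and the variation gauge are

$$
b_T(\varepsilon;F_\theta):=\sup_{G\in N_\varepsilon(F_\theta)}\rho(T(G),\theta),
\qquad
b_v(c;F_\theta):=\sup\{\rho(\theta,\eta):\ d_v(F_\theta,F_\eta)\le c\}.
$$

Infinite values are allowed.

### 2.1. Arbitrary functionals

**THEOREM 2.1** (He and Simpson). *Let $\{F_\theta\}$ be any family of distributions indexed by a metric space, and let $T$ be any functional. If $d_v(F_\theta,F_\eta)\le c$, then*

$$
\rho(\theta,\eta)\le b_T(\varepsilon;F_\theta)+b_T(\varepsilon;F_\eta). \tag{2.1}
$$

*Consequently (1.1) holds for every $\theta\in\Theta$.*

**REMARK 2.1** (Hypotheses). As in the original, no consistency, equivariance or continuity is required of $T$. The original also assumes a dominating measure. That assumption can be removed from the density proofs too, by applying the Radon–Nikodym theorem to each pair separately. Here it never arises.

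### 2.2. Sharpness

Formula (1.2) also gives a converse.

**PROPOSITION 2.1.** *The neighborhoods $N_\varepsilon(P)$ and $N_\varepsilon(Q)$ meet if and only if $d_v(P,Q)\le c$. If $d_v(P,Q)=c$, their only common member is $(1-\varepsilon)M$, with $M$ as in (1.2).*

**COROLLARY 2.1.** *For each fixed $\varepsilon$ there is a functional $T$, depending on $\varepsilon$, such that $b_T(\varepsilon;F_\theta)\le b_v(c;F_\theta)$ for all $\theta$. If $\Theta$ is a real interval with its usual metric, then*

$$
\inf_T\,\sup_\theta\, b_T(\varepsilon;F_\theta)=\frac12\sup_\theta\, b_v(c;F_\theta). \tag{2.2}
$$

In particular, the constant $1/2$ in (1.1) cannot be increased.

**REMARK 2.2** (Related upper bounds). The first assertion is a variant of the minimum distance argument of Donoho and Liu (1988). Their result, which He and Simpson quote, gives the bound $b_v(2\varepsilon;F_\theta)$ for a functional that does not depend on $\varepsilon$. For (2.2) we take the center of the set of parameters compatible with the observed distribution. This device is also familiar; see, for example, Diakonikolas et al. [(2018), Section 3]. We make no claim about the measurability or computability of these functionals.

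### 2.3. Locally linear functionals

The second bound of He and Simpson involves densities in its statement. Let $\Theta$ be open in $\mathbb R^p$ with the Euclidean metric, and let each $F_\theta$ have density $f_\theta$ with respect to a measure $\lambda$. The model is *$L_1$ differentiable* at $\theta$ if, for some $F_\theta$-integrable vector function $u_\theta$,

$$
\int|f_{\theta+\delta}-f_\theta-\delta'u_\theta f_\theta|\,d\lambda=o(\|\delta\|). \tag{2.3}
$$

Write $\gamma_T^*(\theta):=\limsup_{\varepsilon\downarrow0}b_T(\varepsilon;F_\theta)/\varepsilon$ for the sensitivity. With $\Delta_x$ the point mass at $x$, the influence function is

$$
\psi_\theta(x):=\lim_{\varepsilon\downarrow0}\frac{T((1-\varepsilon)F_\theta+\varepsilon\Delta_x)-T(F_\theta)}{\varepsilon}.
$$

**THEOREM 2.2** (He and Simpson). *Assume (2.3). Suppose that $T(F_\eta)=\eta$ for all $\eta$, that $\psi_\theta$ exists and is measurable, and that*

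$$
T(F_{\theta+\delta})-T(F_\theta)=\int\psi_\theta\,(f_{\theta+\delta}-f_\theta)\,d\lambda+o(\|\delta\|). \tag{2.4}
$$

*Then $\gamma_T^*(\theta)\ge p/E_\theta\|u_\theta\|$, where $p/0=\infty$.*

Our proof of this theorem only condenses the original trace argument, which comes from the theory of influence functions [Hampel, Ronchetti, Rousseeuw and Stahel (1986)]. We apply the Cauchy–Schwarz inequality to difference quotients, which makes the matrix identity $E_\theta[\psi_\theta u_\theta']=I_p$ unnecessary.

## 3. An equivariant example

The hypothesis of (2.1) says that $(1-\varepsilon)M(\mathcal X)\le1$, and $M(\mathcal X)$ can often be read off directly. Let $F_\theta$ be the law of $(X,Y)$, where $Y=X'\theta+U$ and $U$ is independent of $X$. Suppose that $U$ has distribution function $H$ and a symmetric density that is nonincreasing on $(0,\infty)$. Measure bias in any norm.

For $P=F_a$, $Q=F_{-a}$ and $B=\mathcal X$, the supremum in (1.2) is attained at $A=\{(x,y): y\,x'a>0\}$. Indeed, the conditional density of $Y$ under $P$ is at least that under $Q$ on this set, and at most that under $Q$ off it. Hence

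$$
M(\mathcal X)=2\,E\,H(|X'a|).
$$

The bias of a regression equivariant functional does not depend on $\theta$. For such a functional, (2.1) applied to $a$ and $-a$ gives

$$
b_T(\varepsilon;F_\theta)\ge\|a\|\qquad\text{whenever}\qquad 2(1-\varepsilon)\,E\,H(|X'a|)\le1 .
$$

With $X\equiv1$ this is Huber's bound for location. In general it gives the regression bounds for contamination bias in Sections 3.2 and 5.1 of He and Simpson (1993), the latter due to Maronna and Yohai (1991).

## 4. Further remarks

**REMARK 4.1** (What any proof must establish). Inequality (1.1) itself implies that $N_\varepsilon(P)$ and $N_\varepsilon(Q)$ meet whenever $d_v(P,Q)\le c$. If they were disjoint, then in the two-point model $\{P,Q\}$ a functional that reports which neighborhood contains its argument would have zero bias, although the gauge is positive. By Proposition 2.1, the common member is unique when $d_v(P,Q)=c$. A proof therefore cannot be simplified by finding a different common contamination at that distance. It can only use less to show that this one exists.

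**REMARK 4.2** (No maximizing set is needed). The proof of Theorem 2.1 never requires the supremum in (1.2) to be attained, so it does not conceal a Hahn decomposition. In fact, with finite unions in place of countable ones, it remains valid when $\mathcal A$ is only an algebra and "distribution" means finitely additive probability throughout.

Hahn decompositions can fail in that setting. On the algebra of finite and cofinite sets of positive integers, let $P$ put mass $2^{-k}$ at $2k$ and let $Q$ put mass $2^{-k}$ at $2k-1$, for $k\ge1$. A Hahn decomposition for $P-Q$ would have to separate the even integers from the odd ones, and neither set belongs to the algebra.

## 5. Proofs

**PROOF OF THEOREM 2.1.** Put $P=F_\theta$ and $Q=F_\eta$, and let

$$
M(B)=\sup_A\,\{P(B\cap A)+Q(B\setminus A)\}.
$$

This is a finite measure, because $A$ can be chosen separately on disjoint sets. In detail, let $B$ be the union of disjoint sets $B_1,B_2,\dots$. The expression in braces is countably additive in $B$, so $M(B)\le\sum_i M(B_i)$. Given $0<t<1$, choose $A_i\subseteq B_i$ achieving at least $tM(B_i)$. Then $A=\bigcup_i A_i$ gives $M(B)\ge t\sum_i M(B_i)$, and we let $t\uparrow1$.

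The substitutions $A=\mathcal X$, $A=\varnothing$ and $B=\mathcal X$ give

$$
M\ge P,\qquad M\ge Q,\qquad M(\mathcal X)=1+d_v(P,Q)\le\frac1{1-\varepsilon}.
$$

Thus the distribution $G:=M/M(\mathcal X)$ lies in both $N_\varepsilon(P)$ and $N_\varepsilon(Q)$, and

$$
\rho(\theta,\eta)\le\rho(\theta,T(G))+\rho(T(G),\eta)\le b_T(\varepsilon;F_\theta)+b_T(\varepsilon;F_\eta).
$$

This is (2.1). Both $\theta$ and $\eta$ are within $b_v(c;F_\theta)$ of $\theta$, so the last sum is at most twice the left side of (1.1). Taking the supremum over all $\eta$ with $d_v(F_\theta,F_\eta)\le c$ proves (1.1). □

**PROOF OF PROPOSITION 2.1.** The preceding proof constructs a common member when $d_v(P,Q)\le c$. Conversely, any common member $G$ satisfies

$$
G(B)=G(B\cap A)+G(B\setminus A)\ge(1-\varepsilon)\{P(B\cap A)+Q(B\setminus A)\}
$$

for all $A$ and $B$, so $G\ge(1-\varepsilon)M$. Comparing total masses gives $1\ge(1-\varepsilon)(1+d_v(P,Q))$, that is, $d_v(P,Q)\le c$. If $d_v(P,Q)=c$, then $G-(1-\varepsilon)M$ is a nonnegative measure of total mass zero, and hence vanishes. □

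**PROOF OF COROLLARY 2.1.** Let $C(G):=\{\theta: G\in N_\varepsilon(F_\theta)\}$. By Proposition 2.1,

$$
\rho(\theta,\eta)\le b_v(c;F_\theta)\qquad\text{for all }\theta,\eta\in C(G). \tag{5.1}
$$

If $C(G)$ is empty, the value $T(G)$ does not affect the bias at level $\varepsilon$ and may be set arbitrarily. Otherwise choose $T(G)\in C(G)$. The first assertion then follows from (5.1).

For (2.2), let $D:=\sup_\theta b_v(c;F_\theta)$. Theorem 2.1 shows that the left side is at least $D/2$, so we may assume $D<\infty$. By (5.1), each nonempty $C(G)$ has diameter at most $D$. Take $T(G)$ to be the midpoint of its infimum and supremum. This point is either the sole member of $C(G)$ or lies between two members, so it belongs to the interval $\Theta$. It is within $D/2$ of every $\theta\in C(G)$. Hence $b_T(\varepsilon;F_\theta)\le D/2$ for all $\theta$. □

**PROOF OF THEOREM 2.2.** We may assume that $\gamma:=\gamma_T^*(\theta)$ is finite. Since $T(F_\theta)=\theta$ and point masses are admissible contaminations, $\|\psi_\theta(x)\|\le\gamma$ for every $x$.

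Let $D_t$ be the vector function with components $(f_{\theta+te_i}-f_\theta)/t$, where $e_1,\dots,e_p$ is the standard basis. The $i$th coordinate of (2.4), with $\delta=te_i$, gives $\int\psi_{\theta,i}D_{t,i}\,d\lambda\to1$ as $t\downarrow0$. By (2.3), $D_t\to u_\theta f_\theta$ in $L_1(\lambda)$. Therefore

$$
p=\lim_{t\downarrow0}\int\psi_\theta'D_t\,d\lambda\ \le\ \gamma\lim_{t\downarrow0}\int\|D_t\|\,d\lambda=\gamma\,E_\theta\|u_\theta\|. \qquad\square
$$
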